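# A Sharp Computational Threshold for Cascading Risk under Range-Bounded Information in Time-Delay Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pandey, Somarakis, and Motee evaluate the risk of cascading failure in a noisy time-delay consensus network from one alarm $|\bar y_i|>h$, or from any number of exact measurements. For exact measurements they also give a fast update rule. We determine how far this extends to many alarms. Consider undirected networks with uniform delay whose modal variances lie in $[\underline v,\bar v]$, and set

$$\Gamma=\Big(\frac{\bar v}{\underline v}-1\Big)\frac{a\,\phi(a)}{\bar\Phi(a)},\qquad a=\frac{h}{\sqrt{\underline v}},$$

where $\phi$ and $\bar\Phi$ are the standard normal density and tail. If $\Gamma\le1$, a randomized algorithm estimates an agent's conditional Average Value-at-Risk to any additive accuracy in polynomially many real operations, for any set of alarms. If $\Gamma>1$, estimation within some fixed additive error is NP-hard. Unless NP ⊆ P/poly, the difficulty persists on a fixed sequence of networks with equal gains and degree at most $n^\gamma$, for any $\gamma>0$, even after unlimited preprocessing into polynomial memory. Under that assumption, no efficient update rule for alarms exists beyond the threshold.

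## I. Introduction

A monitor of a multi-agent system often knows that an agent has left a safe range without knowing its state. Liu, Pandey, Somarakis, and Motee [1] make this situation part of the theory of cascading failures. They express the Average Value-at-Risk (AV@R) of one agent, given that another lies in a two-sided alarm zone, as an integral [1, Thm. 1]. For several failures they assume exact measurements. The conditional law is then Gaussian, and each new failure is absorbed in a single step [1, Thms. 2 and 3].

It is natural to ask for both features together, that is, for efficient risk assessment from many alarms. We show that the answer is decided by the spread of the modal variances, which also governs the covariance bounds of [1, Thm. 4].

*Our Contributions:* For the class of networks with modal variances in $[\underline v,\bar v]$, we prove the following.

- If $\Gamma\le1$, including $\Gamma=1$, the conditional AV@R can be estimated to any additive accuracy in polynomially many real operations (Theorem 1).
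- If $\Gamma>1$, estimation within a fixed additive error is NP-hard. Under standard complexity assumptions, equal gains, degree at most $n^\gamma$, and preprocessing of the network do not remove the difficulty (Theorem 2).
- If the noise is small relative to the alarm zones and $\bar v$ is large enough, it is NP-hard even to distinguish zero risk from infinite risk (Corollary 1).

The lower bounds concern the worst case in a class. Particular networks beyond the threshold may be easy.

*Relation to Prior Work:* The steady-state variance and its delay-induced floor are due to [2], [3]. The cascading-risk formulas in [1], [4], [5] condition on exact values or on one alarm. We know of no earlier complexity result for this risk.

The closest threshold is that of Ising models. These can be sampled efficiently when the interaction matrix has spectral width below one [6], [7]. Galanis, Kalavasis, and Kandiros [8] proved hardness above one, as conjectured by Kunisky [9].

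We borrow several ideas from that literature. Splitting off an isotropic part of the covariance is due to Bauerschmidt and Bodineau [6], and our convexity step parallels the susceptibility criterion of Bruna and Han [10]. Rejection sampling is used for low-rank confining interactions in [11]. Two-phase gadgets appear in [8], [12], and a global constraint is used to encode balanced cuts in [13], [14].

Those theorems do not apply to the present problem. Here the deviations are unbounded and sum to zero, and their covariance must arise from nonnegative feedback gains. Moreover, the hard instance must be carried by the alarm set alone and read from the tail of one agent.

The appendix contains the proofs.

## II. Mathematical Notation

We write $\mathbf e_r$ for a coordinate vector, $\mathbf 1_n$ for the all-ones vector, and $M_n=I_n-\mathbf 1_n\mathbf 1_n^\top/n$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\preceq$ is the semidefinite order. The variable $\xi$ is standard normal, with density $\phi$ and tail $\bar\Phi$.

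A connected undirected graph with gains $k_{ij}\ge0$ has Laplacian $L$, eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and orthonormal eigenvectors $\mathbf q_k$. The letter $C$ denotes positive constants that depend only on the fixed parameters and may change between occurrences.

## III. Problem Statement

As in [1], the network obeys

$$d\mathbf x_t=-L\,\mathbf x_{t-\tau}\,dt+b\,d\mathbf w_t,\qquad \mathbf y_t=M_n\mathbf x_t, \tag{1}$$

where $\mathbf w_t$ is a standard Brownian motion, $b>0$, and $\tau\ge0$.

**Assumption 1.** The graph is connected and $\lambda_n\tau<\pi/2$.

Let $\bar{\mathbf y}$ be the steady-state observable. Given a tolerance $c>0$, a parameter $\alpha>1$, and $\delta^*\in[0,\infty]$, the alarm zone of [1] is $(h,\infty)$ with $h=c(\delta^*+1)/(\delta^*+\alpha)$. The case $\delta^*=\infty$ is outright failure, $h=c$.

For a set $\mathcal I$ of $m$ agents, $1\le m<n$, let $\mathbb P_{\mathcal I}$ and $\mathbb E_{\mathcal I}$ denote conditioning on

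$$\mathcal O_{\mathcal I}=\{|\bar y_i|>h\ \text{ for all } i\in\mathcal I\}.$$

For $j\notin\mathcal I$ and $\varepsilon\in(0,1)$, the conditional AV@R is

$$\mathfrak A^{\mathcal I,j}_\varepsilon=\min_{t\in\mathbb R}\Big\{t+\frac1\varepsilon\,\mathbb E_{\mathcal I}\big(|\bar y_j|-t\big)_+\Big\}. \tag{2}$$

The law of $\bar y_j$ is continuous, so (2) is the mean of the upper $\varepsilon$-tail of $|\bar y_j|$ [15]. For $m=1$ it is the quantity in [1, Thm. 1]. By (2), AV@R is $1/\varepsilon$-Lipschitz with respect to the Wasserstein distance $W_1$.

The risk $\mathcal A^{\mathcal I,j}_\varepsilon$ of [1] is a monotone function of $\mathfrak A=\mathfrak A^{\mathcal I,j}_\varepsilon$. It is $0$ if $\mathfrak A\le c/\alpha$, is $\infty$ if $\mathfrak A\ge c$, and is $(\alpha\mathfrak A-c)/(c-\mathfrak A)$ otherwise.

The *problem* is to estimate (2) from $(L,\mathcal I,j)$, with all scalar parameters fixed. A randomized algorithm must succeed with probability at least $2/3$. In the upper bound we count real arithmetic operations, evaluations of elementary functions and erf, uniform and Gaussian draws, and one symmetric eigendecomposition. The lower bounds use the ordinary bit model with rational gains.

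Section IV describes the conditional law. Sections V and VI treat the two sides of the threshold, and Section VII gives numerical values.

## IV. Preliminary Results

### A. Steady-State Statistics and Variance Classes

By [1, Lemma 1] and [2], $\bar{\mathbf y}\sim\mathcal N(0,\Sigma)$ with

$$\Sigma=\sum_{k=2}^n v(\lambda_k)\,\mathbf q_k\mathbf q_k^\top,\qquad v(\lambda)=\frac{b^2\cos(\lambda\tau)}{2\lambda(1-\sin(\lambda\tau))}. \tag{3}$$

For $\tau>0$ we have $v(\lambda)=b^2\tau f(\lambda\tau)$, where $f(x)=\cos x/(2x(1-\sin x))$. Since $(\log f)'=\sec x-1/x$, the minimum $\underline f\approx1.5319$ occurs at the root $x^*$ of $x=\cos x$. Thus $v'<0$ on $(0,x^*/\tau)$, and $v$ maps this interval onto $(b^2\tau\underline f,\infty)$. The same holds for $\tau=0$ with $x^*/\tau=\infty$.

**Definition 1.** Let $0<\underline v<\bar v$ and $\underline v\ge b^2\tau\underline f$. The class $\mathcal C(\underline v,\bar v)$ consists of all networks, of any size, that satisfy Assumption 1 and $\underline v\le v(\lambda_k)\le\bar v$ for $k\ge2$. Its *alarm index* is

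$$\Gamma=\Big(\frac{\bar v}{\underline v}-1\Big)\,\chi\Big(\frac h{\sqrt{\underline v}}\Big),\qquad \chi(a)=\frac{a\,\phi(a)}{\bar\Phi(a)}.$$

For $\tau>0$, the envelope of [1, Thm. 4] corresponds to $\underline v=b^2\tau\underline f$ and $\bar v=b^2\tau\bar f$, where $\bar f=\max\{f(\lambda_2\tau),f(\lambda_n\tau)\}$.

### B. The Likelihood of One Alarm

For $a>0$, define

$$p(t)=\mathbb P(|t+\xi|>a),\qquad \psi(t)=\log\frac{p(t)}{p(0)}.$$

**Lemma 1.** *The function $\psi$ is smooth, even, and strictly increasing on $[0,\infty)$, with $0\le\psi\le-\log p(0)$. Moreover:*

1. *Conditioned on $|t+\xi|>a$, the variable $\xi$ has mean $\psi'(t)$ and variance $1+\psi''(t)$.*
2. *$|\psi'|\le\chi(a)/a$ and $-1\le\psi''\le\psi''(0)=\chi(a)$.*
3. *If $\beta\chi(a)>1$, then $G(t)=t^2/(2\beta)-\psi(t)$ has exactly two minimizers $\pm t_*\ne0$, and*
$$C^{-1}(|t|-t_*)^2\le G(t)-G(t_*)\le C(|t|-t_*)^2.$$
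*For fixed $a$, $t_*\to\infty$ as $\beta\to\infty$.*

The curvature of $\psi$ is largest at the origin. For this reason, the condition that guarantees convexity fails exactly when a symmetric double well appears.

We also write $\mathfrak a(t)$ for the AV@R of $|t+\xi|$. The monotonicity of $p$, applied at every level $a$, shows that $\mathfrak a$ is strictly increasing on $[0,\infty)$. Also $\mathfrak a(t)\ge t$.

### C. Conditioning on Many Alarms

Rescale the observables so that $\Sigma\succeq M_n$, and let $a$ be the rescaled alarm level. Write $\bar{\mathbf y}=\mathbf u+\boldsymbol\epsilon$. Here $\boldsymbol\epsilon\sim\mathcal N(0,M_n)$, and $\mathbf u\sim\mathcal N(0,\Sigma-M_n)$ is a linear function of an independent Gaussian vector $\mathbf g$.

Define a reference law $\mathbb Q$ in two steps. First reweight the law of $\mathbf g$ by $\exp\sum_{i\in\mathcal I}\psi(u_i)$. Then, given $\mathbf g$, let the $\epsilon_i$, $i\in\mathcal I$, be independent standard normal variables conditioned on $|u_i+\epsilon_i|>a$. Put

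$$S=\sum_{i\in\mathcal I}\epsilon_i,\qquad \Xi=\exp\Big(-\frac{S^2}{2(n-m)}\Big),\qquad Z=\mathbb E_{\mathbb Q}\,\Xi.$$

**Lemma 2.** *Under $\mathbb P_{\mathcal I}$, the pair $(\mathbf g,\boldsymbol\epsilon_{\mathcal I})$ has density $\Xi/Z$ with respect to $\mathbb Q$. For $j\notin\mathcal I$,*

$$\bar y_j\overset{d}{=}u_j-\frac S{n-m}+\sqrt{1-\frac1{n-m}}\;\xi, \tag{4}$$

*where $\xi$ is independent of that pair. Furthermore,*

$$\mathbb E_{\mathcal I}S^2\le2(n-m)\log(1/Z). \tag{5}$$

*Relative to its unconditional law, $\mathbf g$ has density at most $p(0)^{-m}$ under $\mathbb Q$ and at most $p(0)^{-m}/Z$ under $\mathbb P_{\mathcal I}$.*

The factor $\Xi$ carries the whole effect of the constraint $\sum_i\bar y_i=0$.

## V. Efficient Risk Evaluation up to the Threshold

**Theorem 1.** *Suppose $\Gamma\le1$. Given a network in $\mathcal C(\underline v,\bar v)$, an alarm set $\mathcal I$, an agent $j\notin\mathcal I$, and $\zeta\in(0,1)$, a randomized algorithm estimates $\mathfrak A^{\mathcal I,j}_\varepsilon$ within $\zeta$ in a number of operations polynomial in $n$ and $1/\zeta$.*

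The algorithm samples $\mathbb Q$ by Langevin dynamics, accepts with probability $\Xi$, and applies (4). The main step of the proof shows that the acceptance probability is at least $1/(Cn)$. This holds even when $\Gamma=1$ and all agents but one are alarmed.

## VI. Fundamental Limits on Incremental Risk Assessment

### A. Hardness beyond the Threshold

**Theorem 2.** *Suppose $\Gamma>1$ and let $\gamma\in(0,1]$. There is $\zeta>0$ with the following properties.*

1. *Estimating $\mathfrak A^{\mathcal I,j}_\varepsilon$ within $\zeta$ on $\mathcal C(\underline v,\bar v)$ is NP-hard.*
2. *Unless NP ⊆ BPP, no randomized polynomial-time algorithm achieves this accuracy, even on those networks of the class whose links have equal gains and whose maximum degree is at most $n^\gamma$.*
3. *Unless NP ⊆ P/poly, there is a fixed sequence of networks as in part 2 on which no update rule achieves this accuracy in time polynomial in $n$ per alarm and per query. The rule may be randomized and may start from an arbitrary polynomial-size function of the network.*

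Part 3 matches the online setting of [1, Thm. 3], where the network is known beforehand and failures arrive one at a time.

**Corollary 1.** *Let $\mathfrak A_0=b\sqrt{\tau\underline f}\,\mathfrak a(0)$ and $\mathfrak A_0<A_-<A_+$. For every alarm level $h$, there is a class $\mathcal C(\underline v,\bar v)$ on which it is NP-hard to distinguish $\mathfrak A^{\mathcal I,j}_\varepsilon<A_-$ from $\mathfrak A^{\mathcal I,j}_\varepsilon>A_+$. In particular, if $\mathfrak A_0<c/\alpha$, it is NP-hard to distinguish $\mathcal A^{\mathcal I,j}_\varepsilon=0$ from $\mathcal A^{\mathcal I,j}_\varepsilon=\infty$.*

Consequently, over all stable networks, approximating AV@R within any constant factor is NP-hard. The obstruction comes from the missing signs. If every alarm reported the sign of $\bar y_i$, the conditioning event would be convex and the conditional law would be log-concave on every network.

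### B. A Network Whose Alarms Encode Minimum Bisection

An *instance* of size $K$, where $4\mid K$, is a graph on $\{1,\dots,K\}$ with weights $J_{rs}\in\{0,\dots,K^3\}$ and $J_{12}=0$. For $\boldsymbol\sigma\in\{\pm1\}^K$, let $\operatorname{cut}(\boldsymbol\sigma)$ be the total weight of the pairs with $\sigma_r\ne\sigma_s$. A bisection is a vector $\boldsymbol\sigma$ with zero sum. An instance is *separating* if every minimum bisection has $\sigma_1\ne\sigma_2$, and *joining* if none does.

**Lemma 3.** *Distinguishing separating from joining instances is NP-hard.*

Choose rational numbers $0<\omega_1<\omega_0<x^*/\tau$, and set

$$v_0=v(\omega_0),\quad v_1=v(\omega_1),\quad a=h/\sqrt{v_0},\quad \beta=v_1/v_0-1.$$

Assume $\beta\chi(a)>1$, and let $t_*$ be as in Lemma 1. Fix an integer $\ell\ge58$ and put

$$N=K^\ell,\qquad D=N/K^{12},\qquad T=KD,\qquad R=K^3T.$$

The network has three kinds of agents, each agent carrying a vector $\boldsymbol\theta_i\in\mathbb R^K$:

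- for each $r$, there are $N$ *core* agents with $\boldsymbol\theta_i=M_K\mathbf e_r$;
- for each pair $r<s$, there are $R$ *bridge* agents with $\boldsymbol\theta_i=M_K(\mathbf e_r+\mathbf e_s)/2$;
- there are $N$ *reserve* agents with $\boldsymbol\theta_i=0$.

Thus $n=(K+1)N+R\binom K2$. Let $B$ have rows $\boldsymbol\theta_i^\top$. Direct summation gives $B^\top\mathbf 1_n=0$ and $B^\top B=\nu M_K$, with $\nu=N+R(K-2)/4$. Hence $\Pi=BB^\top/\nu$ is an orthogonal projection onto a subspace of $\mathbf 1_n^\perp$. Define

$$L_K=\omega_0M_n-(\omega_0-\omega_1)\Pi. \tag{6}$$

The gains are $k_{ii'}=\omega_0/n+(\omega_0-\omega_1)\boldsymbol\theta_i^\top\boldsymbol\theta_{i'}/\nu$. Since $-1/K\le\boldsymbol\theta_i^\top\boldsymbol\theta_{i'}\le1$ and $n/(K\nu)\to1$, they lie in $(0,C/N]$ for large $K$. The nonzero eigenvalues are $\omega_0$ and $\omega_1$. Assumption 1 therefore holds, and the covariance is

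$$\Sigma_K=v_0(M_n+\beta\Pi).$$

This network does not depend on $J$. The instance enters through the alarm set $\mathcal I(J)$, which contains all core agents and $TJ_{rs}$ of the bridges of each pair $r<s$. Let $\mathcal B$ be the set of bridges of the pair $\{1,2\}$. None of these is alarmed.

**Proposition 1.** *Consider any network on these agents whose covariance satisfies*

$$\Sigma_K\preceq\Sigma\preceq\Sigma_K+v_0K^{-26}M_n. \tag{7}$$

*Set $t_J=0$ for a separating instance and $t_J=t_*$ for a joining instance. As $K\to\infty$, uniformly over such networks and instances,*

$$\frac1R\sum_{j\in\mathcal B}\Big|\mathfrak A^{\mathcal I(J),j}_\varepsilon-\sqrt{v_0}\,\mathfrak a(t_J)\Big|\longrightarrow0.$$

The alarms push each core group into one of the two wells of $G$. Because deviations sum to zero, half of the groups occupy each well. An alarmed bridge favors agreement between its two groups, so the conditional law selects a minimum bisection.

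## VII. Case Studies

Take $\tau>0$ and let $\underline v=b^2\tau\underline f$ be the delay-induced floor. With $a=h/\sqrt{\underline v}$, the condition $\Gamma\le1$ becomes

$$\bar f/\underline f\le1+1/\chi(a).$$

The table gives rounded values. Its last column is the admissible interval for the nonzero $\lambda_k\tau$, rounded inward.

| $a$ | $\chi(a)$ | critical $\bar f/\underline f$ | interval for $\lambda_k\tau$ |
|---|---|---|---|
| 0.5 | 0.571 | 2.753 | $[0.14,\ 1.40]$ |
| 1 | 1.525 | 1.656 | $[0.26,\ 1.26]$ |
| 2 | 4.746 | 1.211 | $[0.42,\ 1.08]$ |
| 3 | 9.849 | 1.102 | $[0.50,\ 0.98]$ |

*Expander graphs:* A nonbipartite $d$-regular Ramanujan graph has $\lambda_n/\lambda_2\le(d+2\sqrt{d-1})/(d-2\sqrt{d-1})$. With a suitable common gain, Theorem 1 therefore applies at every network size when $d=9$ and $a=1$, or when $d=40$ and $a=3$.

*The parameters of [1]:* For $b=0.01$, $\tau=0.05$, $c=4$, $\alpha=1000$, and $\varepsilon=0.1$, the lowest alarm level gives $a\approx1.45$ and a critical ratio of about $1.37$. Here $\mathfrak A_0\approx0.0057$, while risk $1/2$ corresponds to an AV@R of about $0.0060$. By Corollary 1, over all stable networks with these parameters it is NP-hard to distinguish risk below $1/2$ from infinite risk.

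## VIII. Conclusion

Under standard complexity assumptions, risk assessment from many two-sided alarms is tractable on a variance class exactly when $\Gamma\le1$. Beyond that value, the single-step update of [1] has no efficient counterpart for alarms. Keeping the modal variances close to the delay-induced floor thus also keeps the risk efficiently computable. Our hard networks have degree growing as an arbitrarily small power of $n$. The threshold for a fixed maximum degree remains open.

## Appendix

We use the following published results.

**(F1)** [16, Cor. 1]. Let $V$ on $\mathbb R^n$, $n\ge2$, have a known minimizer and satisfy $\eta I\preceq\nabla^2V\preceq\eta'I$ with $\eta>0$. The Langevin algorithm samples the density proportional to $e^{-V}$ within total variation $\delta$, using a number of gradient evaluations polynomial in $n$, $\eta'/\eta$, and $1/\delta$.

**(F2)** [17], [18]. Let $\mathbf g$ have a log-concave law $\mu$, and let $U_-,U_0,U_+$ be a measurable partition of $\mathbb R^n$. With an absolute constant $C$,
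$$\mu(U_0)\ge\frac{\operatorname{dist}(U_-,U_+)\min\{\mu(U_-),\mu(U_+)\}}{C\,(\mathbb E\|\mathbf g\|^2)^{1/2}}.$$

**(F3)** [19, Thm. 1.4]. If $X_k$ are independent, centered, symmetric $n\times n$ matrices with $\|X_k\|\le\rho$ and $\|\sum_k\mathbb EX_k^2\|\le s^2$, then
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{s^2+\rho t/3}\Big).$$

We also use an elementary bound. If $\mathbf g$ has density at most $e^{Cn}$ relative to $\mathcal N(0,I_n)$, then Jensen's inequality gives

$$\mathbb E\|\mathbf g\|^2\le4\log\mathbb Ee^{\|\mathbf g\|^2/4}\le4Cn+2n\log2. \tag{8}$$

### Proof of Lemma 1

Differentiating $p(t)=\int_{|y|>a}\phi(y-t)\,dy$ twice gives part 1, and hence $\psi''\ge-1$. Also

$$p(t)=2e^{-t^2/2}\int_a^\infty\phi(y)\cosh(ty)\,dy,\qquad p'(t)=2e^{-t^2/2}\phi(a)\sinh(at).$$

Therefore

$$\psi'(t)=\frac{\phi(a)\tanh(at)}{\Lambda(t)},\qquad \Lambda(t)=\int_a^\infty\phi(y)\frac{\cosh(ty)}{\cosh(ta)}\,dy.$$

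We have $\Lambda(0)=\bar\Phi(a)$. The function $\Lambda$ is nondecreasing on $[0,\infty)$, because $y\tanh(ty)\ge a\tanh(ta)$ for $y\ge a$. Thus $0<\psi'(t)\le\chi(a)/a$ for $t>0$. Together with $p\le1$ and evenness, this proves the opening assertions.

Let $\varrho(t)=\psi'(t)/t$. Since $\tanh(at)/t$ has negative derivative for $t>0$, so does $\varrho$. Moreover $\varrho(0+)=\chi(a)$ and $\varrho(\infty)=0$. Hence $\psi''=\varrho+t\varrho'\le\chi(a)$, with equality at zero. This proves part 2.

Finally, $G'(t)=t(1/\beta-\varrho(t))$. If $\beta\chi(a)>1$, it has a unique positive zero $t_*$, where it changes from negative to positive, and $G''(t_*)=-t_*\varrho'(t_*)>0$. The ratio $(G(t)-G(t_*))/(t-t_*)^2$ is thus continuous and positive on $[0,\infty)$, with limit $1/(2\beta)$ at infinity. This gives the quadratic bounds. The equation $\varrho(t_*)=1/\beta$ shows that $t_*\to\infty$ as $\beta\to\infty$. ∎

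### Proof of Lemma 2

The covariance of $\boldsymbol\epsilon_{\mathcal I}$ is $I_m-\mathbf 1_m\mathbf 1_m^\top/n$, whose inverse is $I_m+\mathbf 1_m\mathbf 1_m^\top/(n-m)$. Its density is therefore proportional to $\Xi\prod_i\phi(\epsilon_i)$. Multiplying by the law of $\mathbf g$ and the indicator of $\mathcal O_{\mathcal I}$ gives the first claim.

Given $\boldsymbol\epsilon_{\mathcal I}$, the variable $\epsilon_j$ is Gaussian with mean $-S/(n-m)$ and variance $1-1/(n-m)$. Since $(\mathbf g,\boldsymbol\epsilon_{\mathcal I})$ determines $\mathcal O_{\mathcal I}$, (4) follows.

Nonnegativity of relative entropy gives $\mathbb E_{\mathcal I}\log(\Xi/Z)\ge0$, which is (5). The density bounds follow from $1\le e^\psi\le1/p(0)$ and $\Xi\le1$. ∎

### Proof of Theorem 1

Rescale so that $\underline v=1$, and put $\beta=\bar v-1$. Take $\mathbf u=A\mathbf g$, where $A=(\Sigma-M_n)^{1/2}$ and $\mathbf g\sim\mathcal N(0,I_n)$. Then $\|A\|^2\le\beta$. Under $\mathbb Q$, the law $\mu$ of $\mathbf g$ has potential

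$$V(\mathbf g)=\tfrac12\|\mathbf g\|^2-\sum_{i\in\mathcal I}\psi((A\mathbf g)_i).$$

Lemma 1 gives $(1-\Gamma)I\preceq\nabla^2V\preceq(1+\beta)I$. So $V$ is convex and even, and the origin minimizes it. By Lemma 2 and (8), $\mathbb E_\mu\|\mathbf g\|^2\le Cn$.

*Step 1: the conditional mean of $S$ is often small.* Let

$$F(\mathbf g)=\mathbb E_{\mathbb Q}[S\mid\mathbf g]=\sum_{i\in\mathcal I}\psi'((A\mathbf g)_i).$$

This function is odd and $C_1\sqrt m$-Lipschitz, where $C_1=\sqrt\beta\max\{1,\chi(a)\}$. The sets $U_\pm=\{\pm F>C_1\sqrt m\}$ have equal measure and are at distance at least $2$. Let $U_0$ be the complement of their union. Either $\mu(U_0)\ge1/2$, or $\mu(U_\pm)\ge1/4$ and (F2) applies. In both cases,

$$\mu(U_0)\ge1/(C\sqrt n). \tag{9}$$

*Step 2: acceptance on $U_0$.* Fix $\mathbf g\in U_0$ and work conditionally on it under $\mathbb Q$. By Lemma 1, $\mathbb ES^2\le C_2m$ for a constant $C_2$. We claim that

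$$\mathbb E_{\mathbb Q}[\Xi\mid\mathbf g]\ge1/(C\sqrt m). \tag{10}$$

For bounded $m$ this follows from Jensen's inequality, so assume $m$ is large.

The values forbidden to $\epsilon_i$ form an interval of length $2a$. That interval cannot meet both $(a,a+2)$ and $(-a-2,-a)$. On one of these two intervals, the density of $\epsilon_i$ is at least $\phi(a+2)$. We may therefore generate $\epsilon_i$ by drawing it uniformly from that interval with probability $\vartheta=2\phi(a+2)$, and from a residual law otherwise.

A uniform variable on an interval of length two is the sum of a uniform variable on an interval of length one and an independent fair choice of $\pm\frac12$. Hence $S=S'+X$ with the following structure. There is a count $m'\sim\operatorname{Bin}(m,\vartheta)$ such that, given $(S',m')$, the variable $X$ is a sum of $m'$ independent fair choices of $\pm\frac12$. In particular, $\mathbb ES'^2\le C_2m$.

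By Chebyshev's inequality, with probability at least $1/2$ we have both $|S'|\le2\sqrt{C_2m}$ and $m'\ge\vartheta m/2$. On this event $|S'|\le C\sqrt{m'}$. The local de Moivre–Laplace theorem then shows that $X$ takes a lattice value nearest to $-S'$ with probability at least $1/(C\sqrt m)$. In that case $|S|\le1/2$ and $\Xi\ge e^{-1/8}$. This proves (10).

Combining (9) and (10) gives $Z\ge1/(Cn)$.

*Step 3: sampling.* Adding $\eta\|\mathbf g\|^2/2$ to $V$ changes $\mu$ by at most $\eta\,\mathbb E_\mu\|\mathbf g\|^2/2\le C\eta n$ in total variation. By (F1), we can therefore sample $\mu$ to any inverse-polynomial accuracy in polynomially many operations.

Given $\mathbf g$, sample each $\epsilon_i$ by rejection. Each attempt succeeds with probability at least $p(0)$. Accept the resulting proposal with probability $\Xi$, and output (4).

By Lemma 2, exact proposals yield exact samples of $\bar y_j$ under $\mathbb P_{\mathcal I}$. With probability at least $0.95$, we obtain $n_0$ samples from $Cnn_0$ proposals and polynomially many attempts. Choose the sampling accuracy so that all these proposals can be coupled to exact ones with probability at least $0.95$.

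*Step 4: estimation.* Lemma 2, (8), and the bound on $Z$ give $\mathbb E_{\mathcal I}\bar y_j^2\le Cn$. Truncating $|\bar y_j|$ at a level $y_0$ changes its law by at most $Cn/y_0$ in $W_1$. The empirical law of $n_0$ truncated samples has expected $W_1$ error at most $y_0/\sqrt{n_0}$, as one sees by integrating the error of the empirical distribution function.

Choose $y_0$ and $n_0$ polynomially large, and return (2) evaluated on this empirical law. By Markov's inequality and the Lipschitz property of AV@R, the error is at most $\zeta$ with probability at least $0.9$ for exact samples. The total failure probability is below $1/3$. ∎

### Proof of Lemma 3

Given a simple graph on $K/2$ vertices and an integer $0\le\varkappa\le K^2/16$, it is NP-hard to decide whether some bisection cuts at most $\varkappa$ edges [20].

Give its edges weight $K$. Add two disjoint paths with $K/4$ vertices each and edge weights $K^3$. Label one vertex of the first path $1$ and one of the second $2$. Join every original vertex to both $1$ and $2$ with weight $2\varkappa+1$.

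The bisection that places both paths on one side costs $K(2\varkappa+1)<K^3$. Hence no minimum bisection cuts a path. A bisection with the paths on opposite sides bisects the original graph. If it cuts $\varkappa'$ original edges, it costs $K\varkappa'+K(2\varkappa+1)/2$.

The second cost is strictly smaller when $\varkappa'\le\varkappa$ and strictly larger otherwise. Yes-instances are therefore separating, and no-instances are joining. ∎

### Proof of Proposition 1

Rescale so that $v_0=1$, and take $K$ large. Then $n\le2KN$ and $n-m\ge N$. At most $TK^5=N/K^6$ bridges are alarmed, and $\nu-N\le N/K^7$.

By (7), we may apply Lemma 2 with latent vector $(\mathbf z,\mathbf g)$ and

$$\mathbf u=B\mathbf z+\boldsymbol\eta,\qquad \boldsymbol\eta=(\Sigma-\Sigma_K)^{1/2}\mathbf g,$$

where $\mathbf z\sim\mathcal N(0,(\beta/\nu)M_K)$ and $\mathbf g\sim\mathcal N(0,I_n)$ are independent. Thus $\mathbf z\in\mathbf 1_K^\perp$ and $\|\boldsymbol\eta\|\le K^{-13}\|\mathbf g\|$. The coordinate $(B\mathbf z)_i$ equals $z_r$ on a core group and $(z_r+z_s)/2$ on a bridge.

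Let $d\mathbf z$ be Lebesgue measure on $\mathbf 1_K^\perp$ and let $\mu_0=\mathcal N(0,I_n)$. Under $\mathbb Q$, the density of $(\mathbf z,\mathbf g)$ relative to $d\mathbf z\,d\mu_0$ is proportional to $W(\mathbf z)e^{\Theta(\mathbf z,\mathbf g)}$, where

$$\log W(\mathbf z)=-N\sum_r\big(G(z_r)-G(t_*)\big)+H(\mathbf z),$$

$$H(\mathbf z)=T\sum_{r<s}J_{rs}\,\psi\Big(\frac{z_r+z_s}2\Big)-\frac{\nu-N}{2\beta}\|\mathbf z\|^2+H_0,$$

$$\Theta(\mathbf z,\mathbf g)=\sum_{i\in\mathcal I}\big[\psi((B\mathbf z)_i+\eta_i)-\psi((B\mathbf z)_i)\big].$$

Let $\operatorname{cut}_*$ be the minimum bisection value. Choose the constant $H_0$ so that, for all $\boldsymbol\sigma\in\{\pm1\}^K$,

$$H(t_*\boldsymbol\sigma)=-KD\,\psi(t_*)\big(\operatorname{cut}(\boldsymbol\sigma)-\operatorname{cut}_*\big). \tag{11}$$

*Step 1: the perturbation.* Since $\psi$ is Lipschitz,

$$|\Theta|\le C\sum_i|\eta_i|,\qquad \sum_i|\eta_i|\le K^{-13}(n+\|\mathbf g\|^2).$$

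Using $K^{-13}n\le2D$ and the moment generating function of $\|\mathbf g\|^2$, we obtain

$$\int e^{\Theta(\mathbf z,\mathbf g)}\,d\mu_0\le e^{CD}\quad\text{for every }\mathbf z. \tag{12}$$

On the set $\{\|\mathbf g\|^2\le2n\}$, which has $\mu_0$-measure at least $1/2$, both $\sum_i|\eta_i|$ and $|\Theta|$ are at most $CD$.

*Step 2: upper bounds on the mass.* Let $\boldsymbol\sigma$ be the sign vector of $\mathbf z$, and let $d=\|\mathbf z-t_*\boldsymbol\sigma\|$. The Lipschitz bound on $\psi$ and the bound on $\nu-N$ give

$$|H(\mathbf z)-H(t_*\boldsymbol\sigma)|\le CNK^{-6}(d+d^2).$$

For any $\delta>0$ we have $NK^{-6}d\le\delta Nd^2+D/(4\delta)$. Part 3 of Lemma 1 therefore yields

$$-CNd^2-CD\le\log W(\mathbf z)-H(t_*\boldsymbol\sigma)\le-Nd^2/C+CD. \tag{13}$$

Let $\mathcal E$ be the set where $d\le t_*/K$ and $\boldsymbol\sigma$ is a minimum bisection. Outside $\mathcal E$ there are two cases.

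- If $d>t_*/K$, then $Nd^2\ge t_*^2K^{10}D$, whereas (11) gives $H(t_*\boldsymbol\sigma)\le CK^6D$.
- If $d\le t_*/K$, then $\mathbf 1_K^\top\mathbf z=0$ gives $t_*|\mathbf 1_K^\top\boldsymbol\sigma|\le\sqrt K\,d<t_*$. So $\boldsymbol\sigma$ is a bisection. It is not a minimum one, and (11) gives $H(t_*\boldsymbol\sigma)\le-\psi(t_*)KD$.

In both cases, (13) gives $\log W\le-KD/C-Nd^2/C$. For each of the $2^K\le e^D$ sign vectors, the integral of $(1+\|\mathbf z\|)e^{-N\|\mathbf z-t_*\boldsymbol\sigma\|^2/C}$ is at most $C\sqrt K$. Using (13) also on $\mathcal E$, we conclude that

$$\int_{\mathcal E^c}(1+\|\mathbf z\|)W\,d\mathbf z\le e^{-KD/C},\qquad\int W\,d\mathbf z\le e^{CD}. \tag{14}$$

*Step 3: a lower bound on the normalizer.* Let $\boldsymbol\sigma^*$ be a minimum bisection. Consider the ball in $\mathbf 1_K^\perp$ of radius $N^{-1/2}$ about $t_*\boldsymbol\sigma^*$. Its volume is at least $(KN)^{-K/2}\ge e^{-D}$. By (13), $W\ge e^{-CD}$ on it.

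Take $\mathbf z$ in this ball and $\|\mathbf g\|^2\le2n$. Since $\psi'$ is odd, $\sum_r\psi'(t_*\sigma_r^*)=0$. Since $\psi'$ is also bounded and Lipschitz,

$$\big|\mathbb E_{\mathbb Q}[S\mid\mathbf z,\mathbf g]\big|=\Big|\sum_{i\in\mathcal I}\psi'(u_i)\Big|\le C\big(\sqrt{KN}+N/K^6+D\big).$$

The three terms come from the core agents, the bridges, and $\boldsymbol\eta$. The conditional variance of $S$ is at most $Cn$. Hence $\mathbb E_{\mathbb Q}[S^2\mid\mathbf z,\mathbf g]\le CND$, and Jensen's inequality gives $\mathbb E_{\mathbb Q}[\Xi\mid\mathbf z,\mathbf g]\ge e^{-CD}$. With Step 1, this shows

$$\iint We^{\Theta}\,\mathbb E_{\mathbb Q}[\Xi\mid\mathbf z,\mathbf g]\,d\mathbf z\,d\mu_0\ge e^{-CD}. \tag{15}$$

*Step 4: the agents in $\mathcal B$.* By Lemma 2, the integrand in (15) is the unnormalized density of $(\mathbf z,\mathbf g)$ under $\mathbb P_{\mathcal I}$. Since $\Xi\le1$, equations (12), (14), and (15) imply

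$$Z\ge e^{-CD},\qquad \mathbb E_{\mathcal I}\big[(1+\|\mathbf z\|)\mathbb 1_{\mathcal E^c}\big]\le e^{CD-KD/C}\to0. \tag{16}$$

Now examine the terms of (4). By (5),

$$\mathbb E_{\mathcal I}\big(S/(n-m)\big)^2\le CD/N\to0.$$

By Lemma 2 and (8), $\mathbb E_{\mathcal I}\|\mathbf g\|^2\le Cn$, so

$$\frac1R\sum_{j\in\mathcal B}\mathbb E_{\mathcal I}\eta_j^2\le CK^{-26}n/R\le CK^{-17}.$$

On $\mathcal E$, the value $(B\mathbf z)_j=(z_1+z_2)/2$ is within $t_*/K$ of $\sigma_1t_J$ for every $j\in\mathcal B$. The contribution of $\mathcal E^c$ vanishes by (16).

Thus the right side of (4) differs from $\sigma_1t_J+\xi$ by $o(1)$ in $L^1$, on average over $j\in\mathcal B$. Because $\xi$ is symmetric and independent of $\mathbf z$, the variable $|\sigma_1t_J+\xi|$ has the law of $|t_J+\xi|$. The Lipschitz property of AV@R finishes the proof. ∎

### Proof of Theorem 2

Since $\Gamma>1$, continuity lets us choose rational $\omega_0,\omega_1$ as in Section VI-B with $\underline v<v_0<v_1<\bar v$ and $\beta\chi(a)>1$. Set

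$$\ell=\lceil58/\gamma\rceil,\qquad \zeta=\sqrt{v_0}\,\big(\mathfrak a(t_*)-\mathfrak a(0)\big)/4>0.$$

The number of agents is polynomial in $K$. The finitely many instances with small $K$ can be handled separately.

*Part 1.* The network $L_K$ belongs to the class. Permuting $\mathcal B$ preserves both $L_K$ and $\mathcal I(J)$, so all agents in $\mathcal B$ have the same AV@R. By Proposition 1, this value is within $\zeta/2$ of $\sqrt{v_0}\,\mathfrak a(t_J)$ for large $K$. Compare a $\zeta$-estimate with a fixed rational number close to the midpoint of the two possible limits. This distinguishes separating from joining instances, and Lemma 3 applies.

*Part 2.* Let $L'=(1-K^{-27})L_K$, with gains $k'_{ii'}$ and covariance $\Sigma'$. Since $v'<0$ at $\omega_0$ and $\omega_1$,

$$C^{-1}K^{-27}M_n\preceq\Sigma'-\Sigma_K\preceq CK^{-27}M_n. \tag{17}$$

We sparsify by random sampling, in the spirit of [21]. Put $k_0=K^{-57}$. Include each link independently with probability $k'_{ii'}/k_0$, and give it gain $k_0$. These probabilities are at most $CK^{57}/N\le1$.

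Call the resulting Laplacian $\tilde L$. The difference $\tilde L-L'$ is a sum of independent centered matrices of norm at most $2k_0$. Their expected squares sum to at most $2k_0L'\preceq2k_0\omega_0I$. By (F3),

$$\mathbb P\big(\|\tilde L-L'\|>K^{-28}\big)\le2ne^{-K/C}\to0.$$

Suppose $\|\tilde L-L'\|\le K^{-28}$. On $\mathbf 1_n^\perp$, both matrices have spectrum in $[\omega_1/2,\omega_0]$, so $\tilde L$ satisfies Assumption 1. The function $v$ is holomorphic near that interval. Cauchy's formula and the resolvent identity therefore give $\|\tilde\Sigma-\Sigma'\|\le CK^{-28}$, where $\tilde\Sigma$ is the covariance of $\tilde L$.

With (17), this proves (7) for large $K$, and it shows that $\tilde L$ belongs to the class. Every degree is at most

$$\|\tilde L\|/k_0\le\omega_0K^{57}\le K^{58}\le n^\gamma.$$

Choose $j$ uniformly from $\mathcal B$. By Proposition 1 and Markov's inequality, its AV@R is within $\zeta/2$ of $\sqrt{v_0}\,\mathfrak a(t_J)$ with probability $1-o(1)$. An estimator as in part 2 would thus solve the problem of Lemma 3 with probability at least $2/3-o(1)$ in polynomial time. This implies NP ⊆ BPP.

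*Part 3.* The construction of $\tilde L$ does not involve $J$. For each large $K$, fix one outcome with $\|\tilde L-L'\|\le K^{-28}$. Given an update rule, take its initial state on this network as advice. Feed it the alarms in $\mathcal I(J)$ and query a uniformly random $j\in\mathcal B$.

As in part 2, this solves the problem of Lemma 3 in randomized polynomial time with polynomial advice. Amplifying the success probability and fixing the random bits gives polynomial-size circuits. Hence NP ⊆ P/poly. ∎

### Proof of Corollary 1

The infimum of $v$ on $(0,x^*/\tau)$ is $b^2\tau\underline f$. We can therefore choose a rational $\omega_0$ in this interval with $\sqrt{v_0}\,\mathfrak a(0)<A_-$.

As $\omega_1\downarrow0$, both $\beta$ and $t_*$ tend to infinity. Since $\mathfrak a(t_*)\ge t_*$, we can choose a rational $\omega_1$ with $\beta\chi(a)>1$ and $\sqrt{v_0}\,\mathfrak a(t_*)>A_+$.

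Apply Proposition 1 and Lemma 3 to $L_K\in\mathcal C(v_0,v_1)$, as in part 1 of Theorem 2. The final assertion is the case $A_-=c/\alpha$ and $A_+=c$. ∎
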